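# Sharp thresholds for the determination gap of the Cauchy noise loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy noise loss fits a random matrix model to the spectrum of a single $d\times d$ sample. Hayase proved that its determination gap tends to zero when the noise scale $\gamma$ and the radius $M$ of the parameter space are fixed. We determine exactly how $M$ and $\gamma$ may depend on $d$. For the compound Wishart model, the gap vanishes for all true parameters if and only if $\log(M/\gamma)=o(d^{1/4}/\sqrt{\log d})$. Thus the noise may be far smaller than the eigenvalue spacing. For the signal-plus-noise model, the condition is $M^2/\gamma=o(d)$. Both criteria follow from non-asymptotic upper bounds, uniform over the whole unbounded model, and matching lower bounds.

## 1. Introduction

A single large random matrix carries information about its parameters, because its empirical spectral distribution (ESD) is close to a computable measure. This measure is the distribution of the free deterministic equivalent (FDE) of Speicher and Vargas [3]. Hayase [1] proposed to estimate the parameters by smoothing both measures with Cauchy noise of scale $\gamma$ and minimizing the cross-entropy between them.

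**Determination Gap.** The error made by using the ESD in place of the true FDE in this objective is called the determination gap. The main convergence theorem of [1] (Theorems 4.4(1) and 4.5(1)) concerns the compound Wishart (CW) and signal-plus-noise (SPN) models. For fixed $\gamma$, it says that the gap tends to zero almost surely, uniformly on a parameter ball of fixed radius $M$.

**Choice of the Scale.** That theorem gives no rate, and the choice of $\gamma$ is left open in [1]. A smaller $\gamma$ preserves more of the spectrum, but it may allow the model to fit the fluctuations of individual eigenvalues. We locate the point at which this happens.

**Difference between the Models.** The SPN model contains every uniform measure on $d$ nonnegative points, and its gap stops vanishing at the scale of the eigenvalue spacing. The CW model is much less flexible. Heuristically, an isolated eigenvalue $v$ of its parameter produces a spectral bump of width $|v|/\sqrt d$. Its density can therefore switch on and off about $\sqrt d$ times per unit of $\log|x|$. With $L=\log(M/\gamma)$, there are $L$ relevant units. Each switch changes the log-density by up to $L$ and meets a counting error of order $(\log d)/d$. This suggests a gap of order $L^2\log d/\sqrt d$.

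**Our Contribution.** Our main contribution is a proof that this is the worst-case order for the CW model when $C\log d\le L\le d^{1/3}$. It gives a necessary and sufficient condition for the gap to vanish.

The second is the sharp order $M^2/(\gamma d)$ for the SPN model, with the corresponding criterion.

The third is that both upper bounds hold with no restriction on the size of the fitted parameter. They therefore control unconstrained minimizers of the loss.

## 2. Related Work

Identifiability of the two models is studied in [2], and other estimators based on free deconvolution are analysed in [5, 6]. I know of no earlier threshold for the determination gap.

At a fixed scale, concentration [7] and resolvent estimates as in [8] give errors of order $1/d$ for smooth linear statistics. Polynomial Kolmogorov rates for sample covariance matrices appear in [9]. Local laws reach scales $d^{-1+\varepsilon}$ under regularity assumptions. See [10] for sample covariance matrices, [11] for noncentral ones, and [12] for polynomials. Such estimates alone cannot give the CW threshold, which depends on the structure of the fitted family (Remark 4.4).

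We need two spectral estimates that are uniform in the parameter, Propositions 5.1 and 5.2. They are auxiliary, and we prove them by the method of characteristics, as used in [13, 14], together with a form of Pleijel's inversion formula [15]. A local law without logarithmic loss was proved for $\beta$-ensembles in [16].

Our description of CW densities by a curve follows Silverstein and Choi [17] and Biane [18]. Hyperbolic convexity of closely related domains is due to Solynin [19]; see also [20, 21]. Here we use it to bound the variation of a log-density. For unitary invariant ensembles, the logarithmic size of the maximal counting error is known precisely [22]. Our cruder Lemma 5.5 adapts the two-sided shifts of Mermin–Wagner arguments [23, 24].

## 3. Random Matrix Models

**Basic Notation.** Fix $\kappa\ge1$ and let $d\le p\le\kappa d$, with $d$ sufficiently large in terms of $\kappa$. Constants $c,C>0$ depend only on $\kappa$, and $C_n$ may also depend on $n$. The field is $\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$). We write $\|\cdot\|_n$ for the $L^n(\mathbb P)$ norm, $\mathbb H$ for the upper half-plane, and
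$$G_\mu(z)=\int\frac{\mu(\mathrm dt)}{z-t},\qquad P_\gamma(x)=\frac{\gamma}{\pi(x^2+\gamma^2)}.$$
Divided differences are denoted by $\psi[s,t]$, with $\psi[s,s]=\psi'(s)$.

Let $Z$ be a $p\times d$ real or complex Ginibre matrix with entries of variance $1/d$. Let $Z^\Box$ be a $p\times d$ matrix of $*$-free circular elements of variance $1/d$ in a tracial von Neumann algebra. We use the standard bounds $\|Z^\Box\|\le1+\sqrt\kappa$ and $\mathbb P(\|Z\|>2+\sqrt\kappa)\le e^{-cd}$.

**Definition 3.1.** Parameter matrices have entries in the chosen field.

1. The *CW model* is $W(A)=Z^*AZ$, where $A$ is self-adjoint of size $p$. We set $\Theta(M)=\{\|A\|\le M\}$.
2. The *SPN model* is $W(A,\sigma)=(A+\sigma Z)^*(A+\sigma Z)$, where $A$ is $p\times d$ and $\sigma\in\mathbb R$. We set $\Theta(M)=\{\|A\|\le M,\ |\sigma|\le M\}$.

In both cases $\Theta(\infty)$ is the set of all parameters, and $\mu^\Box(\theta)$ is the spectral distribution obtained by substituting $Z^\Box$ for $Z$.

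**Definition 3.2.** Given a true parameter $\theta_0$, let $\nu$ be the ESD of $W(\theta_0)$ and let $\nu^\Box=\mu^\Box(\theta_0)$. For a compactly supported probability measure $\mu$, put
$$\ell_\mu=\log(P_\gamma*\mu),\qquad H_\gamma(\nu,\mu)=-\int \ell_\mu\,(P_\gamma*\nu)\,\mathrm dx .$$
The *determination gap* and its supremum are
$$\operatorname{gap}(\mu)=H_\gamma(\nu,\mu)-H_\gamma(\nu^\Box,\mu),\qquad \Delta_M=\sup_{\theta\in\Theta(M)}|\operatorname{gap}(\mu^\Box(\theta))|.$$

Write $D(x)=(\nu-\nu^\Box)((-\infty,x])$ and $\mathcal D_s=P_s*(\nu-\nu^\Box)$. Integration by parts gives
$$\operatorname{gap}(\mu)=-\int\ell_\mu\,\mathcal D_\gamma\,\mathrm dx=\int(P_\gamma*D)\,\ell_\mu'\,\mathrm dx. \tag{3.1}$$
Give $\mathbb H$ the hyperbolic metric $|\mathrm dz|/\operatorname{Im}z$. By Harnack's inequality,
$$|\ell_\mu(x)-\ell_\mu(x')|\le\operatorname{dist}(x+i\gamma,x'+i\gamma)\le\min\Big\{\frac{|x-x'|}\gamma,\ 2\log\Big(1+\frac{|x-x'|}\gamma\Big)\Big\}. \tag{3.2}$$
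The gap is unchanged when all measures and $\gamma$ are dilated by the same factor. We may therefore take $M=1$ in proofs.

## 4. Main Theorems

**Theorem 4.1 (CW model).** *Let $\rho=M/\gamma\ge2$ and $L=\log\rho$.*

1. *For every $\theta_0\in\Theta(M)$, with probability at least $1-d^{-2}$,*
$$\Delta_\infty\le C\,\frac{\log d}{d}\,\min\{\rho,\ \sqrt d\,L^2\}.$$
2. *If $C\log d\le L\le d^{1/3}$, there is $\theta_0\in\Theta(M)$ such that, with probability at least $1-3d^{-1/20}$,*
$$\Delta_M\ge c\,\frac{L^2\log d}{\sqrt d}.$$
3. *Let $p,M,\gamma$ depend on $d$. If $L=o(d^{1/4}/\sqrt{\log d})$, then $\Delta_\infty\to0$ almost surely for every sequence of true parameters in $\Theta(M)$. Otherwise there is such a sequence for which $\Delta_M$ does not tend to $0$ in probability.*

**Theorem 4.2 (SPN model).** *Let $\rho=M^2/\gamma$.*

1. *For every $\theta_0\in\Theta(M)$ and $n\ge1$, we have $\|\Delta_\infty\|_n\le C_n\rho/d$. The same bound holds for the supremum over all compactly supported $\mu$.*
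2. *If $C\le\rho\le cd$, there is $\theta_0\in\Theta(M)$ with $\mathbb P(\Delta_M\ge c\rho/d)\ge c$.*
3. *Let $p,M,\gamma$ depend on $d$. If $\rho=o(d)$, then $\Delta_\infty\to0$ in every $L^n$ for every sequence of true parameters in $\Theta(M)$. Otherwise there is such a sequence for which $\Delta_M$ does not tend to $0$ in probability. The convergence is almost sure if $\rho=O(d^{1-\varepsilon})$ for some $\varepsilon>0$.*

The proofs are completed in Section 5.6. Constant $M$ and $\gamma$ give the convergence theorem of [1].

**Corollary 4.3.** *If $\hat\theta\in\Theta(\infty)$ satisfies $H_\gamma(\nu,\mu^\Box(\hat\theta))\le H_\gamma(\nu,\nu^\Box)$, then*
$$D_{\rm KL}\big(P_\gamma*\nu^\Box\,\big\|\,P_\gamma*\mu^\Box(\hat\theta)\big)\le2\Delta_\infty .$$

*Proof.* The left side equals $H_\gamma(\nu^\Box,\mu^\Box(\hat\theta))-H_\gamma(\nu^\Box,\nu^\Box)$. Replacing the first argument by $\nu$ costs at most $\Delta_\infty$ in each term. ∎

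**Remark 4.4.** The argument in [1, Section 5.2] bounds the gap over all measures on a bounded interval. The true matrix in our proof of Theorem 4.2(2) is also a CW matrix. Hence that larger supremum fails to vanish for the CW model as soon as $\rho$ is of order $d$.

## 5. Theory

### 5.1. Free Deterministic Equivalents

Put $\Lambda(Y)=\begin{pmatrix}0&Y^*\\Y&0\end{pmatrix}$, and let $\Pi_1,\Pi_2$ project onto the blocks of sizes $d$ and $p$. Write $\bar1=2$ and $\bar2=1$, and let $B^\circ$ be the block off-diagonal part of $B$. We identify a pair $\mathbf z=(z_1,z_2)$ with $z_1\Pi_1+z_2\Pi_2$.

Let $Z_t$ be a matrix Brownian motion with $Z_1=Z$. For a deterministic self-adjoint $X_0$ and $\mathbf z\in\mathbb H^2$, set
$$X_t=X_0+\Lambda(Z_t),\qquad R=(\mathbf z-X_t)^{-1},\qquad g_a=d^{-1}\operatorname{Tr}\Pi_aR .$$
Define $m_a$ in the same way from $X_t^\Box=X_0+\sqrt t\,\Lambda(Z^\Box)$, where $\operatorname{Tr}$ includes the tracial state. By [4] and [1, Section 5.3], $(m_1,m_2)$ is the unique solution with negative imaginary parts of
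$$m_a=d^{-1}\operatorname{Tr}\Pi_a\big(\mathbf z-t(m_2,m_1)-X_0\big)^{-1}. \tag{5.1}$$

For fixed $\mathbf z$, Itô's formula gives
$$\mathrm dR=R\,\mathrm dX\,R+R\mathcal SR\,\mathrm dt,\qquad \mathrm d\operatorname{Tr}\log(\mathbf z-X_t)=-\operatorname{Tr}R\,\mathrm dX-\tfrac12\operatorname{Tr}R\mathcal S\,\mathrm dt, \tag{5.2}$$
where $\mathcal S=(g_2,g_1)+\frac{2-\beta}{d}(R^\top)^\circ$. The quadratic variation of $\operatorname{Tr}B\,\mathrm dX$ is at most $2d^{-1}\|B^\circ\|_F^2\,\mathrm dt$.

### 5.2. Distance between the ESD and the FDE

**Proposition 5.1.** *For the CW model and every $A$, $\ \mathbb P(\|D\|_\infty>C(\log d)/d)\le d^{-3}$.*

*Proof.* Let $k=C_0\log d$ with $C_0$ large. It suffices to show that $\mathbb P(d|D(x)|>Ck)\le d^{-5}$ for invertible $A$ and $x\ne0$. Indeed, limits give the same bound for every $D(x)$ and $D(x-)$. A union bound over the $j/d$-quantiles of $\nu^\Box$ then controls $\|D\|_\infty$. Lower semicontinuity of the Kolmogorov distance removes invertibility.

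*Step 1: choice of the spectral parameter.* Take $X_0=\operatorname{diag}(-xI_d,-A^{-1})$, $t=1$ and $\mathbf z=i\eta$, where $\eta=(\eta_1,\eta_2)$ has positive entries. If $v_j$ are the eigenvalues of $A$, then (5.1) reads
$$m_1=\frac1{i\eta_1+x-m_2},\qquad m_2=\frac1d\sum_j\frac1{i\eta_2+v_j^{-1}-m_1}.$$
Put $r_a=-\operatorname{Im}m_a$. Imaginary parts give $r_1\ge|m_1|^2r_2$ and $r_2\ge|m_2|^2r_1/\kappa$, so $|m_1m_2|\le\sqrt\kappa$. The first equation then gives $|m_1|\le C/|x|$. Separating the cases $|m_1|\le1/(2\|A\|)$ and $|m_1|>1/(2\|A\|)$ gives $|m_2|\le C\|A\|$.

Consequently $\eta_ar_a$ tends to $0$ as $\eta_a\to0$, and to $1$ or $p/d$ as $\eta_a\to\infty$, uniformly in $\eta_{\bar a}$. By the Poincaré–Miranda theorem we can fix $\eta$ with
$$\eta_1r_1=\eta_2r_2=k/d .$$

*Step 2: the characteristic.* Keep these values of $m_a$, and let $\mathbf z_t=i\eta-(1-t)(m_2,m_1)$. Its imaginary parts are $y_a=\eta_a(1+(1-t)\lambda)$, where $\lambda=k/(d\eta_1\eta_2)$. Put $q=-\dot y_a/y_a=r_{\bar a}/y_a$. Since $r_1y_1(0)\le1$, we have $1+\lambda\le d$. Therefore
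$$\int_0^1q\,\mathrm dt\le\log d,\qquad\int_0^1\frac{\mathrm dt}{d\,y_1y_2}\le\frac1k. \tag{5.3}$$

Evaluate $R$ at $\mathbf z_t$. Put $\delta_a=g_a-m_a$ and $\xi_a=d\,y_a\delta_a$, both of which vanish at $t=0$. With $S_{ab}=\|R_{ab}\|_F^2/d$, the resolvent identity gives
$$|\operatorname{Im}g_a|=\sum_bS_{ab}y_b=\sum_bS_{ba}y_b .$$
In particular $S_{12}=S_{21}=:S$. Since $\|R_{aa}\|\le1/y_a$, we also have $y_a\|(R\Pi_aR)^\circ\|_F\le\|R^\circ\|_F$. Thus (5.2) yields
$$\mathrm d\xi_a=\Big(-q\xi_a+y_a\sum_b\operatorname{Tr}(R_{ab}R_{ba})\,\delta_{\bar b}+O(S)\Big)\mathrm dt+\mathrm d\mathcal N .$$
In this proof $\mathcal N$ denotes any martingale with quadratic variation at most $CS\,\mathrm dt$. The moduli of the middle terms, summed over $a$, are at most
$$d\sum_b|\operatorname{Im}g_b|\,|\delta_{\bar b}|\le q(|\xi_1|+|\xi_2|)+\frac{2|\xi_1\xi_2|}{d\,y_1y_2}.$$
Let $V=\sum_a(1+|\xi_a|^2)^{1/2}$. Using $s^2/\sqrt{1+s^2}\ge s-1$, we obtain
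$$\mathrm dV\le\Big(2q+CS+\frac{2|\xi_1\xi_2|}{d\,y_1y_2}\Big)\mathrm dt+\mathrm d\mathcal N .$$
Similarly, $U_t=\operatorname{Tr}\log(\mathbf z_t-X_t)-\operatorname{Tr}\log(\mathbf z_0-X_0)-t\,d\,m_1m_2$ satisfies
$$\mathrm dU=\Big(-\frac{\xi_1\xi_2}{d\,y_1y_2}+O(S)\Big)\mathrm dt+\mathrm d\mathcal N .$$

Stop when $V$ reaches $k$. Until then $|\delta_1|\le r_1$, so $S\le|\operatorname{Im}g_1|/y_2\le2q$, and also $|\xi_1\xi_2|\le k^2/4$. By (5.3), the accumulated drift of $V$ is at most $C\log d+k/2$, and the martingales have quadratic variation at most $C\log d$. For large $C_0$, the exponential martingale inequality shows that, with probability at least $1-d^{-5}$, no stopping occurs and $V_1,|U_1|\le k$.

*Step 3: counting.* We have
$$\operatorname{Tr}\log(\mathbf z-X_1^\Box)=\operatorname{Tr}\log(\mathbf z-(m_2,m_1)-X_0)+d\,m_1m_2 .$$
Indeed, by (5.1) both sides have the same gradient in $\mathbf z$, and their difference vanishes at $i\infty$. Hence $U_1$ is the difference between the random and free values of $\operatorname{Tr}\log(i\eta-X_1)$.

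Put $Y=\eta^{-1/2}X_1\eta^{-1/2}$, and define $Y^\Box$ likewise. Passing from $i\eta-X_1$ to $i-Y$ changes $\operatorname{Tr}\log$ by a real constant, and $\operatorname{Tr}(i-Y)^{-1}=d\sum_a\eta_ag_a$. Moreover, $Y$ is congruent to $\operatorname{diag}(Z^*AZ-x,-A^{-1})$. The same statements hold for $Y^\Box$. Sylvester's law of inertia, which is valid in tracial von Neumann algebras, gives
$$\operatorname{Tr}\mathbf 1_{Y>0}-\operatorname{Tr}\mathbf 1_{Y^\Box>0}=-d\,D(x).$$
Apply to both operators the elementary inequality
$$\big|\pi\mathbf 1_{s>0}-\arg(i-s)+\operatorname{Re}(i-s)^{-1}\big|\le\pi\,|\operatorname{Im}(i-s)^{-1}|,\qquad s\in\mathbb R .$$
It gives $d|D(x)|\le C(|U_1|+V_1+k)\le Ck$. ∎

**Proposition 5.2.** *For the SPN model, every $(A,\sigma)$, and all $n\ge2$ and $\zeta\notin\mathbb R$,*
$$\|G_\nu(\zeta)-G_{\nu^\Box}(\zeta)\|_n\le\frac{C_n}{d\,|\operatorname{Im}\zeta|}.$$

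*Proof.* Take $X_0=\Lambda(A)$ and $\mathbf z=(z,z)$. Put $\alpha=(p-d)/(2d)$, $\varsigma=(2-\beta)/4$, and
$$h=\tfrac12(g_1+g_2),\qquad h^\Box=\tfrac12(m_1+m_2),\qquad\delta=h-h^\Box .$$
Then $g_{1,2}=h\mp\alpha/z$ and $m_{1,2}=h^\Box\mp\alpha/z$. In particular $\delta=g_1-m_1$ is a difference of Cauchy transforms of probability measures. Therefore
$$B:=\sup_{t\ge0,\ z\in\mathbb H}\|d\operatorname{Im}z\,\operatorname{Im}\delta_t(z)\|_n\le d .$$
The gradient estimate for harmonic functions and Minkowski's inequality give
$$\|\delta_t'(z)\|_n\le \frac{CB}{d(\operatorname{Im}z)^2}. \tag{5.4}$$
It suffices to prove $B\le C_n$. Integrating (5.4) from $i\infty$ then gives $\|\delta_t(z)\|_n\le C_n/(d\operatorname{Im}z)$. At $t=\sigma^2$ we have $\delta(z)=z(G_\nu-G_{\nu^\Box})(z^2)$, and $2|z|\operatorname{Im}z\ge|\operatorname{Im}z^2|$.

*Step 1: the characteristic.* The spectrum of $X_t$ is symmetric, and $2R^\circ=(z-X_t)^{-1}-(z+X_t)^{-1}$. In the real case $R^\top=R$. Hence (5.2) becomes
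$$\mathrm dh=\Big(-hh'-\frac{\alpha^2}{z^3}+\frac\varsigma d\big(h''+(h/z)'\big)\Big)\mathrm dt+\frac1{2d}\operatorname{Tr}R^2\,\mathrm dX. \tag{5.5}$$

Fix $T$ and $z$, and freeze $m_a$ at $(T,z)$. Put $\omega_a(t)=z-(T-t)m_{\bar a}$ and $z_t=\sqrt{\omega_1\omega_2}\in\mathbb H$. By uniqueness in (5.1), the numbers $m_a$ are also the free partial traces at time $t$ and point $(\omega_1,\omega_2)$. The Schur complement formula then gives $\omega_1m_1+\omega_2m_2=2z_th_t^\Box(z_t)$. Also, $z_t^2$ is quadratic in $t$ with discriminant $4\alpha^2$. Thus
$$\dot z_t=h_t^\Box(z_t),\qquad\ddot z_t=-\alpha^2/z_t^3 .$$
By log-concavity of the sine,
$$y_t:=\operatorname{Im}z_t\ge\sqrt{\operatorname{Im}\omega_1\operatorname{Im}\omega_2}\ge\operatorname{Im}z+(T-t)|\operatorname{Im}m_1|.$$
Consequently
$$\int_0^T\frac{\mathrm dt}{d\,y_t^2}\le\frac1{k(z)},\qquad k(z):=d\operatorname{Im}z\,|\operatorname{Im}m_1|. \tag{5.6}$$

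*Step 2: damping.* Along this path, put
$$\xi=d\,y_t\delta+\varsigma(i-y_t/z_t),\qquad\chi=h'-\operatorname{Im}h/y_t,\qquad w=\operatorname{Re}\chi .$$
Substitution in (5.5) gives
$$\mathrm d\xi=\Big(-\chi\xi+\varsigma(i\chi+y_th'')-\frac{\operatorname{Im}\delta}{y_t}(\xi-i\varsigma)-\frac{\varsigma y_t\delta}{z_t^2}\Big)\mathrm dt+\frac{y_t}2\operatorname{Tr}R^2\,\mathrm dX .$$
Write $r=(z_t-\lambda)^{-1}$, and let $\langle\cdot\rangle$ be $(2d)^{-1}$ times the sum over the eigenvalues $\lambda$ of $X_t$. Then
$$\chi=2iy_t\langle r|r|^2\rangle,\qquad w=2y_t^2\langle|r|^4\rangle,\qquad|i\chi+y_th''|=2y_t|\langle r^2(r-\bar r)\rangle|\le2w .$$
The martingale term has quadratic variation at most $w\,\mathrm dt$.

Let $w^\Box\ge0$ be the deterministic counterpart of $w$, defined from $h^\Box$, and put
$$e_t=|\delta'|+\frac{|\operatorname{Im}\delta|}{y_t}+\frac1{d\,y_t^2},\qquad E_t=\int_0^te_s\,\mathrm ds .$$
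Then $|w-w^\Box|\le e_t$, and the last two drift terms of $\xi$ are $O(e_t(1+|\xi|))$. By Itô's formula, the drift of $F=(1+|\xi|^2)^n$ is at most
$$w(C_n-F)+C_ne_tF\le w^\Box(C_n-F)+C_n'e_tF .$$
So $\Phi=Fe^{-C_n'E}$ has drift at most $w^\Box(C_n-\Phi)$. Since $w^\Box$ is deterministic and $|\xi_0|\le1/2$, it follows that $\mathbb E\Phi_T\le C_n$.

*Step 3: closing the estimate.* By (5.4) and (5.6), $\|E_T\|_n\le C(B+1)/k(z)$. Let $2\le k\le k(z)$. Split according to whether $C_n'E_T>\frac n2\log k$, and apply Markov's inequality in each case. This gives
$$\mathbb P\big(d\operatorname{Im}z\,|\delta_T(z)|>k\big)\le C_n\Big(\frac{B+1}{k\log k}\Big)^n+C_nk^{-3n/2}. \tag{5.7}$$

The right side also bounds $\mathbb P(d\operatorname{Im}z\,|\operatorname{Im}\delta_T(z)|>2k)$ for every $z$ and every $k\ge2$. This is trivial for $k\ge d$. If $k(z)<k<d$, move $z$ vertically up to a point $z^*$ with $k(z^*)=k$. Apply (5.7) there, and use that $y|\operatorname{Im}G_\mu(x+iy)|$ increases with $y$.

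Integrating the tail bound from any $k_0\ge2$ yields
$$B^n\le(2k_0)^n+C_n+C_n(\log k_0)^{1-n}(B+1)^n .$$
Since $B$ is finite, a large $k_0$ depending only on $n$ gives $B\le C_n$. ∎

### 5.3. Variation of the CW Log-Density

Let $\mu=\mu^\Box(A)$ belong to the CW model, and let $v_j$ be the nonzero eigenvalues of $A$. Define
$$K(u)=u+\frac1d\sum_j\frac{v_ju}{u-v_j},\qquad\phi(u)=\frac1d\sum_j\frac{v_j^2}{|u-v_j|^2}.$$
The Marchenko–Pastur equation [1, Theorem 4.4(2)], continued analytically, says that $K(1/G_\mu(z))=z$ on $\mathbb H$. Write $u=a+ib=1/G_\mu(x+i\gamma)$. Then
$$\phi(u)+\gamma/b=1,\qquad\ell_\mu=\log b-2\log|u|-\log\pi. \tag{5.8}$$
Since $|K'(u)-1|\le\phi(u)<1$, we have $\mathrm da/\mathrm dx=\operatorname{Re}(1/K')>1/2$. Also, $\phi+\gamma/b$ is strictly decreasing in $b$. So $u$ traces the whole level curve in (5.8), which is a graph $b=b(a)$. On this curve $|v_j|\le\sqrt d\,|u-v_j|$, and hence
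$$|u|\le2\sqrt d\,|u-v_j|\quad\text{for all }j. \tag{5.9}$$

The next lemma is the source of the CW threshold. It holds for every $A$.

**Lemma 5.3.** *Let $x_*\ge2\gamma$, $L_*=\log(x_*/\gamma)$, $I=[-x_*,x_*]$, and $\mathcal T=\{x:\ \gamma d^5<b<d^{-5}|u|\}$. Then*
$$\int_I|\mathrm d\log|u||\le CL_*,\qquad\int_I|\mathrm d\log b|\le C\sqrt d\,L_*^2,\qquad\int_{I\setminus\mathcal T}|\mathrm d\log b|\le C\sqrt d\,L_*\log d .$$

*Proof.* The case $A=0$ is immediate, so assume $A\neq0$. By the Schwarz–Pick lemma, $u(I)$ lies within hyperbolic distance $4L_*$ of $u(0)$. The functions $\log b$ and $\log|u|$ are $1$-Lipschitz for this metric, so each has oscillation at most $8L_*$ on $I$.

Use the coordinates $(a,s)$ with $s=|u|^2$, in which geodesics are straight lines. The function
$$\phi+\frac\gamma b=\frac1d\sum_j\frac{v_j^2}{s-2av_j+v_j^2}+\frac\gamma{\sqrt{s-a^2}}$$
is convex in $(a,s)$. Thus $\Omega=\{\phi+\gamma/b\le1\}$ is hyperbolically convex, and $|u|^2$ is a convex function of $a$ along its boundary. So $\log|u|$ has at most two monotone pieces, which proves the first bound.

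The set
$$\mathcal C=\big\{u:\ e^{-4L_*}\le|u|/|u(0)|\le e^{4L_*},\ \ b\ge|u|/(8\sqrt d)\big\}$$
is compact and hyperbolically convex, with perimeter at most $C\sqrt d\,L_*$. By Crofton's formula, the perimeter of compact convex sets is monotone under inclusion. Applied to $\Omega\cap\mathcal C\subset\mathcal C$, this shows that $u(I)\cap\mathcal C$ has hyperbolic length at most $C\sqrt d\,L_*$.

Call a component of $\{x\in I:\ b<|u|/(4\sqrt d)\}$ *deep* if its image leaves $\mathcal C$. Unless it is all of $I$, a deep component contains an arc in $\mathcal C$ on which $b/|u|$ doubles, and this arc has length at least $c$. Hence there are at most $C\sqrt d\,L_*$ deep components. Outside them, the variation of $\log b$ is at most $C\sqrt d\,L_*$.

On a deep component, (5.9) gives $b<|u-v_j|/2$ for all $j$. Therefore
$$\partial_a^2\phi=\frac1d\sum_jv_j^2\,\frac{6(a-v_j)^2-2b^2}{|u-v_j|^6}>0 .$$
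Implicit differentiation of (5.8) shows that every critical point of $b(a)$ there is a strict local minimum. So each deep component splits into at most two intervals on which $b$ is monotone.

Each such interval $J$ contributes at most $8L_*$ to the variation of $\log b$, which proves the second bound. The part of $J$ with $\gamma\le b\le\gamma d^5$ contributes at most $5\log d$. The part with $d^{-5}|u|\le b\le|u|$ contributes at most $5\log d+\operatorname{osc}_J\log|u|$. Summing over $J$ and using the first bound proves the third. ∎

### 5.4. Analysis of the Determination Gap: Upper Bounds

From now on $M=1$, so that $\gamma=1/\rho$.

*Proof of Theorem 4.1(1).* Let $x_*=2(2+\sqrt\kappa)^2$. By Proposition 5.1, the event
$$\mathcal G=\{\|Z\|\le2+\sqrt\kappa,\ \ \|D\|_\infty\le C(\log d)/d\}$$
has probability at least $1-d^{-2}$. On $\mathcal G$, the function $D$ is supported in $[-x_*/2,x_*/2]$. Hence $|P_\gamma*D(x)|\le4\gamma x_*\|D\|_\infty/(\pi x^2)$ for $|x|\ge x_*$. By (3.1) and (3.2),
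$$\Big|\operatorname{gap}(\mu)-\int_{-x_*}^{x_*}(P_\gamma*D)\,\mathrm d\ell_\mu\Big|\le3\|D\|_\infty. \tag{5.10}$$
The variation of $\ell_\mu$ on $[-x_*,x_*]$ is at most $C\rho$ by (3.2). For every CW measure $\mu$ it is also at most $C\sqrt d\,L^2$, by Lemma 5.3. ∎

*Proof of Theorem 4.2(1).* We first show that
$$\big\|\,\|\mathcal D_s\|_{L^1}\big\|_n\le \frac{C_n}{d\,s}\qquad\text{for all }s>0. \tag{5.11}$$
Let $\Psi=G_\nu-G_{\nu^\Box}$, so that $|\mathcal D_s(x)|\le|\Psi(x+is)|$, and let $r=(3+\sqrt\kappa)^2$. Proposition 5.2 handles the region $|x+is|\le3r$.

On the event $\|Z\|\le2+\sqrt\kappa$, the function $(\zeta^2-4r^2)\Psi(\zeta)$ is holomorphic in $|\zeta|>r$, including at infinity. On the circle $|\zeta|=2r$ its modulus is $4r|\operatorname{Im}\zeta|\,|\Psi(\zeta)|$, which has $L^n$ norm at most $C_n/d$. By Cauchy's formula, $\Psi(\zeta)$ restricted to this event has $L^n$ norm at most $C_n/(d|\zeta|^2)$ for $|\zeta|\ge3r$. This integrates in $x$ to at most $C_n/(ds)$.

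The complementary event has probability at most $e^{-cd}$. There we use $\|\mathcal D_s\|_{L^1}=\|P_s'*D\|_{L^1}\le C(1+\|Z\|^2)/s$. This proves (5.11).

Next, $\mathcal D_{2s}=P_s*\mathcal D_s$. For $s=2^j\gamma$, (3.2) therefore gives
$$\Big|\int\ell_\mu(\mathcal D_s-\mathcal D_{2s})\Big|=\Big|\int(\ell_\mu-P_s*\ell_\mu)\,\mathcal D_s\Big|\le C(j+1)\|\mathcal D_s\|_{L^1}.$$
Since $|P_s'|\le P_s/s$ and $\ell_\mu$ grows logarithmically, $\int\ell_\mu\mathcal D_s\to0$ as $s\to\infty$. Hence
$$\sup_\mu|\operatorname{gap}(\mu)|\le C\sum_{j\ge0}(j+1)\|\mathcal D_{2^j\gamma}\|_{L^1},$$
and (5.11) completes the proof. ∎

### 5.5. Analysis of the Determination Gap: Lower Bounds

**CW Model.** Assume $C\log d\le L\le d^{1/3}$, and put $\epsilon=d^{-1/2}$. Let the true parameter have eigenvalues $e^{-Lj/d}$ for $1\le j\le d$, and $p-d$ zeros. We show that $D$ oscillates in many short windows. We then construct a candidate whose spectral edges lie near the extreme points of $D$.

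**Lemma 5.4.** *On $(e^{-L/6},e^{-L/40})$, the measure $\nu^\Box$ has a density comparable to $1/(Lx)$.*

*Proof.* Use (5.8) with an arbitrarily small $\eta$ in place of $\gamma$, and let $e^{-L/5}\le a\le e^{-L/50}$. At most $d/5$ of the $v_j$ exceed $4a$, and they contribute less than $2/5$ to $\phi$. Those below $a/2$ contribute $O(1/L)$. Those in $[a/2,4a]$ have spacing comparable to $aL/d$. They contribute an amount comparable to $a/(Lb)$ whenever $aL/d\le b\le a$. Since $L^2=o(d)$, the solution satisfies $b\asymp a/L$.

The same splitting, with Cauchy–Schwarz on $[a/2,4a]$, gives
$$\Big|\frac{K(u)}u-1\Big|\le\frac1d\sum_j\frac{v_j}{|u-v_j|}\le\frac4{15}+\frac C{\sqrt L}\le\frac13 .$$
Hence $a/2\le x\le2a$, and these values of $x$ cover the stated interval. There $P_\eta*\nu^\Box(x)=b/(\pi|u|^2)\asymp1/(Lx)$. Let $\eta\to0$. ∎

**Lemma 5.5.** *There is $c_1>0$ such that, for $e^{-L/8}\le x_0\le e^{-L/30}$ and $I=[x_0,(1+\epsilon)x_0]$,*
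$$\mathbb P\big(\mathcal G\cap\{\operatorname{osc}_ID\le c_1(\log d)/d\}\big)\le d^{-1/20}.$$

*Proof.* The eigenvalues are those of a square Wishart matrix with invertible covariance $A_1$. By [25], their joint density is
$$f(\lambda)\propto\prod_{i<l}|\lambda_i-\lambda_l|^\beta\cdot\prod_i\lambda_i^{\beta/2-1}\int e^{-\frac{\beta d}2\operatorname{Tr}(A_1^{-1}U\operatorname{diag}(\lambda)U^*)}\,\mathrm dU .$$
The factor following the Vandermonde product is log-convex.

Dilate the line so that $x_0$ becomes $n=d/L$. Then $d\cdot\nu^\Box$ has density between two constants $c_2$ and $C$ on $[n/2,2n]$, and $|I|\ge d^{1/6}$. Let $k=c_1\log d$. Let $E$ be the set of configurations with $\operatorname{osc}_ID\le k/d$ that satisfy the bound on $\|D\|_\infty$ in $\mathcal G$.

Put $w=d^{1/30}$ and $h=3k/c_2$. Choose $J=\lfloor d^{1/10}/3\rfloor$ disjoint intervals of radius $w^2$ inside $I$, with centres $t_j$. Define
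$$\psi_j(t)=h\min\Big\{1,\frac{\log_+(w^2/|t-t_j|)}{\log w}\Big\},\qquad T_j^\pm(t)=t\pm\psi_j(t).$$
Since $|\psi_j'|\le1/2$, these maps are increasing bijections. We apply them to all eigenvalues at once.

Let $t_*$ be the left endpoint of $I$. On $E$, every $|D(t_l)-D(t_*)|$ is at most $k/d$. The map $T_j^+$ makes $D(t_j)-D(t_*)\le-2k/d$, and $T_j^-$ makes it at least $2k/d$. Neither changes $D$ at $t_*$ or at the other centres. Hence the $2J$ sets $T_j^\pm E$ are disjoint.

Log-convexity gives, for the densities including Jacobians,
$$\prod_\pm\Big(f(T_j^\pm\lambda)\prod_i(1\pm\psi_j'(\lambda_i))\Big)\ge f(\lambda)^2\exp\Big(-C\sum_{i,l}\psi_j[\lambda_i,\lambda_l]^2\Big).$$
To bound the sum on $E$, write $\langle t\rangle=\max(w,|t-t_j|)$. For $\langle s\rangle\le\langle t\rangle$, the quantity $\psi_j[s,t]$ vanishes if $\langle s\rangle>w^2$. Otherwise
$$|\psi_j[s,t]|\le\frac{Ch}{\log w}\cdot\frac{\log(2\langle t\rangle/\langle s\rangle)}{\langle t\rangle}.$$
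On $E$, at most $Cr$ eigenvalues satisfy $\langle\lambda_i\rangle\le r$, for $w\le r\le n/2$. By dyadic summation, pairs within distance $n/2$ of $t_j$ contribute at most
$$\frac{Ch^2}{\log^2w}\sum_{0\le m\le\log_2w}\ \sum_{m'\ge m}2^{m-m'}(1+m'-m)^2\le\frac{Ch^2}{\log w}.$$
The other pairs contribute at most $Ch^2w^2d/n^2=o(1)$.

Changing variables and using the arithmetic–geometric mean inequality, we obtain
$$1\ge\sum_j\big(\mathbb P(T_j^+E)+\mathbb P(T_j^-E)\big)\ge J\,e^{-Cc_1^2\log d}\,\mathbb P(E).$$
A small $c_1$ gives the claim. ∎

We now construct the candidates. Let $Q$ be a large absolute integer, and put
$$\delta=Q\epsilon,\qquad N=\lfloor L/(100\delta)\rfloor,\qquad s_i=-L/10+2i\delta\quad(0\le i\le2N).$$
Given $\tau\in\prod_{i=1}^{2N}[s_i,s_i+\delta]$, place $3Q+1$ equally spaced points $t_l$, including the endpoints, in each *block* $[\tau_{2j-1},\tau_{2j}]$. Let $A_\tau$ have the eigenvalues $e^{t_l}$ and otherwise zeros. Its rank is at most $L\sqrt d=o(d)$, and $A_\tau\in\Theta(1)$.

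For this parameter, $\phi(e^t)=\epsilon^2\sum_l(e^{t-t_l}-1)^{-2}$, and the spacing inside a block lies in $[\epsilon/3,\epsilon]$. The nearest $t_l$ alone gives the first inequality below, and $|e^s-1|^{-1}\le1+1/|s|$ gives the second:
$$\phi(e^t)>2\ \text{ in the blocks},\qquad\phi(e^t)\le\tfrac12\ \text{ at distance at least }40\epsilon\text{ from them}. \tag{5.12}$$
Also $\phi=o(1)$ on $(-\infty,0]$, and $\phi$ is convex on each interval free of poles. Thus $\phi=1$ has exactly $2N$ real roots $a_1<\dots<a_{2N}$. They depend continuously on $\tau$ and satisfy $|\log a_i-\tau_i|\le40\epsilon$. We call $x_i=K(a_i)$ the *edges* of $A_\tau$.

**Lemma 5.6.** *There are deterministic $|o_i|\le1$ such that every tuple of points $x_i\in I_i:=\exp(s_i+o_i+[\delta/4,3\delta/4])$ is the tuple of edges of some $A_\tau$.*

*Proof.* We have $K(a_i)=a_i(1+\Sigma_i)$, where $\Sigma_i=\epsilon^2\sum_l(a_ie^{-t_l}-1)^{-1}$. By Cauchy–Schwarz and $\phi(a_i)=1$, we have $\Sigma_i=o(1)$, and the block containing $\tau_i$ contributes at most $2\sqrt Q\,\epsilon$ in modulus.

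For a block $m\ge1$ places away, the number $s=\log a_i-t_l$ keeps its sign as $\tau$ varies. It satisfies $|s|\ge m\delta/2$ and varies by at most $3\delta$. The derivative of $(e^s-1)^{-1}$ is at most $s^{-2}$ in modulus. So the total contribution of the other blocks varies by at most
$$C\epsilon^2\sum_m\frac{Q\delta}{(m\delta)^2}\le C\epsilon .$$
Therefore $\log K(a_i)=\tau_i+o_i+O(\sqrt Q\,\epsilon)$, with $o_i$ independent of $\tau$. Fix $Q$ so that the error is at most $\delta/4$, and apply the Poincaré–Miranda theorem. ∎

Call $x>0$ *admissible* if no sample eigenvalue lies within $d^{-3}x$ of it.

**Lemma 5.7.** *On $\mathcal G$, if every edge $x_i$ of $A_\tau$ is admissible and lies in $I_i$, then*
$$\operatorname{gap}(\mu^\Box(A_\tau))=\sum_{i=1}^{2N}(-1)^{i-1}(L+s_i)\,D(x_i)+O\Big(\frac{L\log^2d}{\sqrt d}\Big).$$

*Proof.* If $b\le d^{-5}|u|$, then (5.9) gives $\phi(a)=\phi(u)(1+O(d^{-9}))$. For $x\in\mathcal T$, it follows from (5.8) that $|\phi(a)-1|\le2d^{-5}$. By (5.12) and convexity, $|a-a_i|\le2d^{-5}a_i$ for some $i$. Since $|K'|\le3$ on the segment from $a_i$ to $u$, we get $|x-x_i|\le d^{-4}x_i$. Admissibility, Lemma 5.4 and $\gamma/x_i\le e^{-L/2}$ now give
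$$|P_\gamma*D(x)-D(x_i)|\le Cd^{-3}+C\gamma d^3/x_i\le d^{-2}. \tag{5.13}$$

Put $e_i=\exp(s_i+3\delta/2)$, so that $e_{i-1}<a_i<e_i$. For even $i$, we have $\phi(e_i)\le1/2$ and hence $\gamma\le b(e_i)\le2\gamma$. For odd $i$, we have $\phi(e_i)>2$, so the first sentence of the proof forces $b(e_i)\ge d^{-5}e_i$. In all cases $b(e_i)\le e_i$, because $\phi+\gamma/b=o(1)$ at $a=b=e_i$. Thus these points correspond to $|x|\le x_*$, and
$$\log b(e_i)-\log b(e_{i-1})=(-1)^{i-1}(L+s_i)+O(\log d). \tag{5.14}$$

Insert (5.8) into (5.10). Drop the term $\log|u|$ and the part of the curve outside $e_0\le a\le e_{2N}$. On $e_{i-1}\le a\le e_i$, replace $P_\gamma*D$ by $D(x_i)$. By Lemma 5.3, using (5.13) on $\mathcal T$, the total error is at most
$$C\|D\|_\infty\sqrt d\,L\log d+Cd^{-2}\sqrt d\,L^2 .$$
The claim follows from (5.14) and $N\asymp L\sqrt d$. ∎

*Proof of Theorem 4.1(2).* Apply Lemma 5.5 to the $2N$ windows $I_i'\subset I_i$ with left endpoints $\exp(s_i+o_i+\delta/2)$. By Markov's inequality, with probability at least $1-3d^{-1/20}$, the event $\mathcal G$ holds and at least $N$ windows satisfy $\operatorname{osc}_{I_i'}D\ge c_1(\log d)/d$.

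Every $y\in I_i'$ has admissible points within $Cd^{-2}y$ on both sides. By Lemma 5.4, moving right by this amount lowers $D$ by at most $Cd^{-2}$, and moving left raises it by at most $Cd^{-2}$. Hence there are admissible $x_i^\pm\in I_i$ with
$$D(x_i^+)-D(x_i^-)\ge\operatorname{osc}_{I_i'}D-Cd^{-2}.$$
By Lemma 5.6, one candidate has edges $x_i^+$ for odd $i$ and $x_i^-$ for even $i$, and another has the opposite choice. Subtract their gaps using Lemma 5.7. Since $L/2\le L+s_i\le L$,
$$2\Delta_1\ge\frac{cL^2\log d}{\sqrt d}-\frac{CL\log^2d}{\sqrt d}.$$
The first term dominates when $L/\log d$ exceeds a large constant. ∎

**SPN Model.**

*Proof of Theorem 4.2(2).* Take $A=0$ and $\sigma^2=d/(2p)$. Then $\nu^\Box$ is a Marchenko–Pastur law whose density is comparable to $1$ on $[\frac12-2r,\frac12+2r]$, for some $r=r(\kappa)\le1/8$. Put $I=[\frac12-r,\frac12+r]$.

For $x\in I$ and $C/d\le s\le r$, Proposition 5.2 gives $\mathbb E\,P_s*\nu(x)\asymp1$ and $\|P_s*\nu(x)\|_2\le C$. We have $P_{s/Q}\le2P_s/Q$ outside $[-s,s]$. Taking $Q$ to be a large constant, and increasing $C$, we deduce
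$$\mathbb E\,\nu([x-s,x+s])\ge cs. \tag{5.15}$$

Let $x_1,\dots,x_J$ be the points of $\gamma\mathbb Z\cap I$, so that $J\asymp\rho$. Define
$$\chi_j(x)=\frac{P_\gamma(x-x_j)}{\sum_lP_\gamma(x-x_l)},\qquad f_j=P_\gamma*\chi_j,\qquad Y_j=\int\chi_j\mathcal D_\gamma=\int f_j\,\mathrm d(\nu-\nu^\Box).$$
Fix $j$ with $|x_j-\frac12|\le r/2$. Then
$$c\gamma P_\gamma(x-x_j)\le\chi_j(x)\le C\gamma P_\gamma(x-x_j)+C\gamma .$$
Proposition 5.2 and (5.11) give $\|Y_j\|_4\le C/d$.

The same inequalities show that $f_j$ drops by at least $c$ across $[x_j,x_j+C\gamma]$. Since $|f_j''|\le C/\gamma^2$, we have $f_j'\le-c/\gamma$ on a nearby interval of length $c\gamma$. Let $0\le\psi\le1$ be smooth, supported in that interval, equal to $1$ on its middle half, and such that $|\psi'|\le C/\gamma$. By (5.15), $|\mathbb E\int f_j'\psi\,\mathrm d\nu|\ge c$.

We use the Cramér–Rao argument. The eigenvalue density is
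$$q(\lambda)\propto\prod_{i<l}|\lambda_i-\lambda_l|^\beta\prod_i\lambda_i^{\beta(p-d+1)/2-1}e^{-\beta d\lambda_i/(2\sigma^2)}.$$
Let $q_t(\lambda)=q(\lambda+t\psi(\lambda))\prod_i(1+t\psi'(\lambda_i))$ and $S=\partial_t\log q_t|_{t=0}$. A change of variables gives $\mathbb E\int f_j'\psi\,\mathrm d\nu=-\mathbb E[Y_jS]$. Since $\psi[x,x']^2\le CP_\gamma(x-x_j)P_\gamma(x'-x_j)$,
$$\mathbb ES^2=-\mathbb E\,\partial_t^2\log q_t|_{t=0}\le C\,\mathbb E\sum_{i,l}\psi[\lambda_i,\lambda_l]^2+Cd^2\le Cd^2 .$$
Thus $\|Y_j\|_2\ge c/d$. Hölder's inequality and the $L^4$ bound give $\mathbb E|Y_j|\ge c/d$.

Now consider the probability measures proportional to $\sum_j\delta_{x_j}$ and to $\sum_j(1+\varepsilon\operatorname{sgn}Y_j)\delta_{x_j}$. Up to an additive constant, their log-densities $\ell_\mu$ differ by $\varepsilon\sum_j(\operatorname{sgn}Y_j)\chi_j+O(\varepsilon^2)$. Round the weights to multiples of $1/d$, keeping total mass one. This changes each $\ell_\mu$ by $O(\rho/d)$ uniformly. The rounded measures have the form $\mu^\Box(A',0)$ with $\|A'\|\le1$. By (3.1),
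$$2\Delta_1\ge\varepsilon\sum_j|Y_j|-C(\varepsilon^2+\rho/d)\|\mathcal D_\gamma\|_{L^1}.$$
Take expectations and use (5.11). Choosing first $\varepsilon$ and then $\rho/d$ small gives $\mathbb E\Delta_1\ge c\rho/d$. Part (1) and the Paley–Zygmund inequality finish the proof. ∎

### 5.6. Proof of the Main Theorems

Parts (1) and (2) of both theorems were proved in Sections 5.4 and 5.5. The convergence statements in part (3) follow from part (1), Markov's inequality and the Borel–Cantelli lemma.

Suppose that the condition in Theorem 4.1(3) fails. Along a subsequence we can then choose $M'\le M$ with $\log(M'/\gamma)=\varepsilon d^{1/4}/\sqrt{\log d}$, for a fixed $\varepsilon>0$. Part (2) supplies true parameters for which $\Delta_M\ge\Delta_{M'}\ge c\varepsilon^2$ with probability tending to one.

If the condition in Theorem 4.2(3) fails, choose along a subsequence $M'\le M$ with $M'^2/\gamma=\varepsilon d$, for a small fixed $\varepsilon>0$. Part (2) gives $\mathbb P(\Delta_M\ge c\varepsilon)\ge c$. ∎

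## 6. Conclusion

The range in which the Cauchy noise loss approximates its deterministic counterpart uniformly depends strongly on the model. It ends at the eigenvalue spacing for the SPN model, and at a stretched exponential scale for the CW model.

Two refinements remain open here. Theorem 4.1(1) is not claimed to be sharp when $\rho$ is at most polynomial in $d$, and for bounded $\rho$ its factor $\log d$ should be unnecessary. For the SPN model we have not proved almost sure convergence throughout the range $\rho=o(d)$. Our results concern the objective and its minimizers, and do not address convergence of the gradient method in [1].
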